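\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tv}{\mathbf t}
\newcommand{\nv}{\mathbf n}
\newcommand{\claim}[1]{\medskip\noindent{\sc Claim #1.}}

\begin{document}

\title[Finite-time stabilization of a crane on a curved rail]{Finite-time stabilization by a single motor of a crane with a flexible cable on a curved rail}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear model of a heavy flexible cable carrying a load whose acceleration is neglected. The cable swings in both horizontal directions, while a single motor drives its upper end along a curved rail, as in a tower crane that can only slew. The linearized system misses every mode normal to the rail. We prove that a sampled-data state feedback nevertheless makes the system globally finite-time stable. Let $\tau$ be the travel time of a wave along the cable, and let $T^*$ be the infimum of the times in which all small $H^2\times H^1$ states can be stopped by accelerations that are small in $L^2$. We show that $4\tau\le T^*\le 8\tau$ for every positive load, that $T^*=4\tau$ for the affine tension when the load is at least as heavy as the cable, and that $T^*=8\tau$ for a constant tension. The constant-tension approximation therefore doubles $T^*/\tau$, however heavy the load.
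\end{abstract}

\maketitle

\textbf{2020 Mathematics Subject Classification:} 93C20, 93D15, 93B05.

\smallskip
\textbf{Keywords:} Finite-time stability; PDE-ODE system; tower crane; minimal time; return method; wave equation.

\section{INTRODUCTION}

\subsection{Cranes with a flexible cable}
A crane with a flexible cable couples a wave equation to the ODE of a platform. Wijnand, d'Andr\'ea-Novel and Rosier \cite{WAR} stabilized such a crane in finite time, with the tension given by its affine expression, when the bench is straight and the cable stays in the vertical plane of the bench. They proposed adding a degree of freedom, for instance the rotation of a tower crane. If two motors move the suspension point freely in the horizontal plane, the spatial problem splits into two planar ones. We show here that the rotation \emph{alone} is enough, and we study how long it takes.

\subsection{Crane model}
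The rail is a $C^\infty$ curve $\Gamma=(\Gamma_\parallel,\Gamma_\perp):\R\to\R^2$, parametrized by arclength, with
\[
\Gamma(0)=(0,0),\qquad \Gamma'(0)=(1,0),\qquad \Gamma''(0)=(0,1/R),\qquad 0<R<\infty .
\]
For a tower crane with a locked trolley, it is a circle of radius $R$. Let $x(t)$ be the abscissa of the platform on the rail. Let $y(s,t)\in\R^2$ be the horizontal position of the point of the cable at arclength $s\in[0,1]$ from the load. We keep the assumptions of \cite{ABCR,WAR}: angles are small, the acceleration of the load is neglected, and a preliminary feedback makes the acceleration $U$ of the platform the control. This gives
\begin{align}
y_{tt}-(d(s)y_s)_s&=0,\label{A1}\\
y_s(0,t)&=0,\label{A2}\\
y(1,t)&=\Gamma(x(t)),\label{A3}\\
\ddot x(t)&=U(t)\in\R.\label{A4}
\end{align}
The tension is either \emph{affine}, $d(s)=gs+gm/\rho$, or a positive \emph{constant}. Here $m>0$ is the mass of the load and $\rho>0$ that of the cable. The constant tension is the approximation made in \cite{DMR} for $m\gg\rho$. We set
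\[
\tau:=\int_0^1 d(s)^{-1/2}\dd s,\qquad L:=2\tau .
\]
The state $Y=(y,y_t,x,\dot x)$ belongs to
\begin{multline*}
\mathcal H:=\{(y^0,y^1,x^0,x^1)\in H^2(0,1)^2\times H^1(0,1)^2\times\R^2;\\
y^0_s(0)=0,\ y^0(1)=\Gamma(x^0),\ y^1(1)=\Gamma'(x^0)x^1\},
\end{multline*}
and $\|Y\|$ is the norm of the ambient space. As in \cite{WAR}, controls are locally in $L^2$.

\subsection{Earlier results for cranes}
For the planar crane, asymptotic stabilization is due to \cite{ABCR} and exponential stabilization to \cite{AC}. Finite-time feedback laws were designed in \cite{DMR} for a constant tension and in \cite{WAR} for the affine one. Petit and Rouchon \cite{PR} parametrized the motions of a heavy chain by those of its lower end, and obtained transfers in any time larger than $2\tau$. The unloaded chain was recently stabilized at an arbitrary rate in \cite{Kr}. In all these works the control acts linearly on every mode. The use of slewing alone has been studied when the load is a rigid pendulum, see e.g.\ \cite{OUS,UOS}. We know of no earlier result of this kind for a flexible cable.

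\subsection{Control through nonlinear terms}
Since $\Gamma_\perp(x)\sim x^2/(2R)$, the control has no effect on $y_\perp$ in the linearized system. The standard tools for such a situation are Coron's return method \cite{Cbook} and the power series expansion of Coron and Cr\'epeau \cite{CC}, and we use both. Infinitely many missed directions were recovered for a water tank in \cite{Ctank}, and for a parabolic example in \cite{BM}. For the tank, a lower bound on the time that exceeds the linear one is proved in \cite{CKN}. Return trajectories for cubic couplings with distributed controls were built in \cite{CGR} for heat equations and in \cite{Zh} for wave equations. Here the control is one function of time, the leading nonlinear term has a sign, and we look for matching bounds on the time.

\subsection{Stopping time and finite-time stability}
System \eqref{A1}-\eqref{A4} is \emph{locally stoppable in time $T$} if for each $\eta>0$ there is $\delta>0$ such that every $Y\in\mathcal H$ with $\|Y\|\le\delta$ is steered to $0$ at time $T$ by a control with $\|U\|_{L^2(0,T)}\le\eta$. This property passes to larger times. We denote by $T^*$ the infimum of these $T$.

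A \emph{sampled-data feedback of period $T$} is a continuous map $\mathcal U:\mathcal H\to L^2(0,T)$ with $\mathcal U(0)=0$, applied through $U(jT+t)=\mathcal U(Y(jT))(t)$ for $0<t<T$ and $j=0,1,\dots$ The closed loop is \emph{globally finite-time stable} if $0$ is Lyapunov stable and every solution vanishes after a time bounded by a nondecreasing function of $\|Y(0)\|$.

\subsection{Aim and structure of the paper}
We prove that
\[
\begin{array}{ll}
4\tau\le T^*\le8\tau&\text{for the affine tension and all } m,\rho>0,\\
T^*=4\tau&\text{for the affine tension with } m\ge\rho,\\
T^*=8\tau&\text{for a constant tension}
\end{array}
\]
(Theorem \ref{thm2}). For every period above these upper bounds, a sampled-data feedback gives global finite-time stability (Theorem \ref{thm1}). The planar threshold is $2\tau$ for both tensions. On a curved rail, the variation of the tension, which the backstepping transformation of \cite{WAR} is designed to remove, halves $T^*/\tau$ when $m\ge\rho$.

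The mechanism is the following. A short wave meets the platform at times $t,t+L,t+2L,\dots$, and each time only its component along the rail can be changed. So we need a motion of the platform that leaves no vibration behind, and along which each wave meets two different tangents. For a constant tension, a topological obstruction forbids this up to time $4L$. The affine tension scatters waves inside the cable, and for $m\ge\rho$ this makes such a motion possible in any time larger than $2L$.

Section \ref{sec:red} reduces the cable to a delay equation and computes its kernels. Section \ref{sec:low} contains the lower bounds, and Section \ref{sec:loop} the return trajectories. The main theorems are stated and proved in Section \ref{sec:main}. Section \ref{sec:concl} lists what remains open.

\section{Reduction to a delay equation and kernel calculation}\label{sec:red}
In this section $y$ is a scalar solution of \eqref{A1}-\eqref{A2}; later, all operators act componentwise. Functions in $H^2_0(I)$ are extended by zero. For a function $X$ of time, we write $X_j(t):=X(t+jL)$.

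\subsection{First transformation}
We use the parametrization of \cite{PR}, in a form that gives the kernel explicitly. For the affine tension, let $r:=2\sqrt{d(s)}/g\in[a,b]$, so that $b-a=\tau$ and $b/a=\sqrt{1+\rho/m}$. Then $v=\sqrt r\,y$ solves $v_{tt}=v_{rr}+v/(4r^2)$. The Riemann function of this equation is
\[
F\Big(\frac{(t-t')^2-(r-r')^2}{4rr'}\Big),\qquad
F(\zeta):=\frac2\pi\int_0^{\pi/2}\frac{\mathrm d\vartheta}{\sqrt{1-\zeta\sin^2\vartheta}} .
\]
Indeed, $F(0)=1$, and the PDE reduces to the hypergeometric equation $\zeta(1-\zeta)F''+(1-2\zeta)F'=F/4$, which $F$ satisfies. If $H(t)$ is the position of the load, Riemann's formula with Cauchy data on $r=a$ gives
\begin{multline}\label{riemann}
y=\frac12\sqrt{\frac ar}\Big(H(t+r-a)+H(t-r+a)\\
+\frac1a\int_{a-r}^{r-a}\Big[\frac{F(\zeta)}2+\Big(\zeta-\frac{r-a}{2r}\Big)F'(\zeta)\Big]H(t+\sigma)\dd\sigma\Big),
\end{multline}
where $\zeta=(\sigma^2-(r-a)^2)/(4ar)$. Set $h(t):=\frac12\sqrt{a/b}\,H(t+\tau)$. At the upper end we obtain
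\begin{equation}\label{K}
y(1,t)=\K h(t):=h(t)+h(t-L)+\int_0^Lk(\sigma)h(t-\sigma)\dd\sigma,
\end{equation}
\begin{equation}\label{k}
k(\sigma)=\frac1{\pi a}\int_0^{\pi/2}\Big(1-\frac{\tau}{2b}\sin^2\vartheta\Big)\Big(1+\frac{\sigma(L-\sigma)}{4ab}\sin^2\vartheta\Big)^{-3/2}\dd\vartheta .
\end{equation}
Thus $k(\sigma)=k(L-\sigma)>0$ on $[0,L]$, and $\kappa:=k(0)=\frac3{8a}+\frac1{8b}$. For a constant tension, d'Alembert's formula gives \eqref{K} with $h=\frac12H(\cdot+\tau)$ and $k=0$.

At a fixed $t$, formula \eqref{riemann} and its time derivative are Volterra equations of the second kind, with smooth kernel, for the even parts of $H(t+\cdot)$ and $H'(t+\cdot)$. Hence $h|_{[t-L,t]}\mapsto(y,y_t)(\cdot,t)$ is an isomorphism from $H^2(t-L,t)$ onto $\{(y^0,y^1)\in H^2\times H^1;\ y^0_s(0)=0\}$. Equation \eqref{K} is solved for $h$, forward or backward in time, by Volterra steps of length $L$. In particular, \eqref{A1}-\eqref{A4} is well-posed in $\mathcal H$.

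\subsection{Second transformation}
Let $\N:=\{e\in H^2_{\rm loc}(\R);\ \K e=0\}$. Its elements are the \emph{free motions}, for which the upper end is fixed. We use the conserved norm
\[
\|e\|^2:=\int_0^1\big(|(dy_s)_s|^2+d\,|y_{ts}|^2\big)\dd s .
\]
It is equivalent to the $H^2$ norm of $e$ on any bounded interval of length at least $L$. The sup norms on such intervals are also equivalent on $\N$, and $\|e\|_\infty$ denotes the one on $[0,L]$.

For $X\in H^2(\R)$ with compact support, let $h^+$ (resp.\ $h^-$) be the solution of $\K h=X$ that vanishes near $-\infty$ (resp.\ $+\infty$). Define
\[
\Pi X:=h^+-h^-\in\N,\qquad AX:=\sum_{j\in\Z}(-1)^jX_j .
\]
Note that $\Pi\K h=0$ if $h$ has compact support.

\begin{lemma}\label{lem:Pi}
{\rm(i)} Suppose that the cable is in the state of $e\in\N$ at time $0$, and that $y(1,\cdot)=X\in H^2_0(0,T)$. Then at time $T$ it is in the state of $e+\Pi X$.

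{\rm(ii)} If $I$ is a bounded open interval with $|I|>L$, then $\Pi$ has a linear right inverse $R_I:\N\to H^2_0(I)$, bounded both for the $H^2$ norms and for the sup norms.

{\rm(iii)} We have $\Pi X=AX-n*X$. The kernel $n$ is smooth on each $[jL,(j+1)L]$, vanishes on $(-L,0)$, and satisfies $n(-L-t)=-n(t)$ and
\begin{equation}\label{n}
n(t)+\int_0^tk(t-\sigma)n(\sigma)\dd\sigma=k(t),\qquad 0<t<L.
\end{equation}
Its jumps at $0$, $-L$, $-2L$ are $\kappa$, $\kappa$, $-3\kappa$. For a constant tension, $n=0$.
\end{lemma}

\begin{proof}
(i) The motion is given by $h=e+h^+$, and $h^-=0$ on $[T-L,\infty)$.

(ii) Let $I=(t',t'')$, and let $\chi$ be smooth with $\chi=0$ on $(-\infty,t']$ and $\chi=1$ on $[t''-L,\infty)$. Take $R_Ie:=\K(\chi e)$. Then $h^+=\chi e$ and $h^-=(\chi-1)e$.

(iii) Let $n^+$ vanish on $(-\infty,0)$ and solve $\K n^+(t)=(-1)^jk(t-jL)$ on $(jL,(j+1)L)$ for $j\ge0$. It is piecewise smooth and satisfies \eqref{n}. Its jump at $0$ is $\kappa$. The right-hand side jumps by $-2\kappa$ at $L$, so $n^+$ jumps by $-3\kappa$ there. The measure $E:=\sum_{j\ge0}(-1)^j\delta_{jL}-n^+$ solves $\K E=\delta_0$. So does $E(-L-\cdot)$, by the symmetry of $k$. Hence $h^+=E*X$ and $h^-=E(-L-\cdot)*X$, and we take $n:=n^+-n^+(-L-\cdot)$.
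\end{proof}

Since $n$ has locally bounded variation, $X\mapsto n*X$ gains one derivative. The same holds for the integral term of $\K$.

\subsection{Two properties of the kernels}
Let $q:=-n'$ on $\R\setminus L\Z$. Then $q(-L-t)=q(t)$, and $q=0$ on $(-L,0)$.

\begin{lemma}\label{lem:q}
For the affine tension with $m\ge\rho$, we have $\inf_{(0,L)}q>0$ and $\theta:=\kappa^{-1}\int_0^Lq<1$.
\end{lemma}

\begin{proof}
Rescaling time, we may take $a=1$ and $1<b\le\sqrt2$. Then $L\le0.83$ and $0.463\le\kappa\le0.5$. The quantity $\sigma(L-\sigma)/(4b)$ lies in $[0,0.031]$, and its derivative is at most $0.147$ in modulus. By \eqref{k}, $k$ is a decreasing function of this quantity, with slope at most $3/8$ in modulus. Hence $0.45\le k\le0.5$ and $|k'|\le0.056$. Differentiating \eqref{n} gives
\[
q(t)+\int_0^tk(t-\sigma)q(\sigma)\dd\sigma=\kappa k(t)-k'(t)\in[0.15,\,0.31].
\]
As long as $q\ge0$ on $(0,t)$, we have $q\le0.31$ there, and so $q(t)\ge0.15-0.83\cdot0.5\cdot0.31>0.02$. Therefore $0.02\le q\le0.31$ on $(0,L)$, and $\int_0^Lq\le0.26<\kappa$.
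\end{proof}

\begin{lemma}\label{lem:uc}
Let the tension be affine, let $t'<t''<t'+L$, and let $\psi\in L^2(t'',t'+L)$. If $\int_{t''}^{t'+L}k(\sigma-t)\psi(\sigma)\dd\sigma=0$ for all $t\in(t',t'')$, then $\psi=0$.
\end{lemma}

\begin{proof}
By \eqref{k}, $k$ is holomorphic in $\mathbb C\setminus((-\infty,-2a]\cup[2b,\infty))$. The integral therefore vanishes for all nonreal $t$. The hypergeometric equation has a regular singular point at infinity with exponents $\frac12,\frac12$. Thus $F(\zeta)$ and $\zeta F'(\zeta)$ are $O(|\zeta|^{-1/2}\log|\zeta|)$ at infinity in $\mathbb C\setminus[1,\infty)$. By \eqref{riemann}, $k(\cdot+i)$ is then a nonzero element of $L^2(\R)$, and all its translates annihilate $\psi$. So the Fourier transform of $\psi$, which is entire, vanishes on a set of positive measure.
\end{proof}

\section{Lower bounds on the stopping time}\label{sec:low}

We first show that a suitable return trajectory is necessary.

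\begin{lemma}\label{lem:nec}
Assume that the system is locally stoppable in time $T\ge L$. Then there are arbitrarily small $x\in H^2_0(0,T)$ such that $\Pi\Gamma(x)=0$ and, for every $t$, $x$ is not constant on $(t+L\Z)\cap[0,T]$.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. For $N\ge1$, let $\omega_N:=2\pi N/L$ and
\[
G^N(t):=\big(0,\ c\,\omega_N^{-2}(1-\cos\omega_Nt)\big)\mathbf 1_{[-L,0]}(t).
\]
The norms $\|\Pi G^N\|$ are $O(c)$, uniformly in $N$. For some $c>0$, all these free motions can therefore be stopped. By Lemma \ref{lem:Pi}, we get $x^N\in H^2_0(0,T)$ with $\|\ddot x^N\|_{L^2}\le\eta$ and
\begin{equation}\label{N1}
AG^N+A\Gamma(x^N)=n*\big(G^N+\Gamma(x^N)\big).
\end{equation}
A subsequence of $(x^N)$ converges to some $x$, weakly in $H^2_0(0,T)$ and strongly in $C^1$. We have $\|\ddot x\|_{L^2}\le\eta$ and $\Pi\Gamma(x)=0$.

Suppose that $x$ takes a single value $x_*$ on $(t_*+L\Z)\cap[0,T]$. Let $\nu$ be a unit normal to $\Gamma$ at $x_*$. Since $\eta$ is small, $\nu_\perp\ne0$. Let $I:=(t_*,t_*+\ell)$, with $\ell$ so small that $I$ avoids $L\Z$, and that $I+jL$ avoids $[0,T]$ whenever $t_*+jL\notin[0,T]$. Differentiate \eqref{N1} twice, multiply by $\nu\cos\omega_Nt$ and integrate over $I$. As $N\to\infty$:
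\begin{itemize}
\item the contribution of $AG^N$ tends to $\pm c\,\nu_\perp\ell/2$;
\item that of the right-hand side tends to $0$, since this side is bounded in $H^3(I)$;
\item those of the terms $\Gamma''(x^N_j)(\dot x^N_j)^2$ tend to $0$, since these terms converge uniformly;
\item those of the terms $\Gamma'(x^N_j)\ddot x^N_j$ are at most $C\ell^{3/2}+o(1)$, since $|\nu\cdot\Gamma'(x_j^N)|\le C\ell+o(1)$ on $I$ when $t_*+jL\in[0,T]$.
\end{itemize}
Thus $c|\nu_\perp|\ell\le C\ell^{3/2}$ for all small $\ell$, which is false.
\end{proof}

\begin{proposition}\label{prop:low}
The system is not locally stoppable in time $2L$. For a constant tension, it is not locally stoppable in time $4L$.
\end{proposition}

\begin{proof}
Suppose the contrary, and take $x$ from Lemma \ref{lem:nec}. If $T=2L$, the function $x_1-x_0$ equals $x(L)$ at $0$ and $-x(L)$ at $L$. It vanishes somewhere in $[0,L]$. Since $x(0)=x(T)$, this contradicts Lemma \ref{lem:nec}, even if the zero is an endpoint.

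If $T=4L$ and the tension is constant, then $\Pi=A$, so that
\[
\Gamma(x_0)+\Gamma(x_2)=\Gamma(x_1)+\Gamma(x_3)\quad\text{on }[0,L].
\]
Near $0$ the rail is the graph of a strictly convex function, and a chord of such a graph is determined by its midpoint. Hence $\{x_0,x_2\}=\{x_1,x_3\}$ at each time. As $x(0)=x(4L)$, the product $(x_0-x_2)(x_1-x_3)$ takes opposite values at $0$ and $L$. Where it vanishes we have $x_0=x_1=x_2=x_3$, again a contradiction.
\end{proof}

\section{Construction of return trajectories}\label{sec:loop}
After a scaling, carried out in Section \ref{sec:main}, the rail becomes the parabola $x\mapsto(x,x^2)$.

\begin{definition}
Let $Q(x):=(\Pi x,\Pi(x^2))$. A \emph{loop of duration $T$} is a function $x\in H^2_0(0,T)$ with $Q(x)=0$. It is \emph{regular} if $Q'(x):H^2_0(0,T)\to\N^2$ is onto.
\end{definition}

\subsection{Arbitrary load}

\begin{proposition}\label{prop:8}
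For either tension, there is a regular loop of any duration $T>4L$.
\end{proposition}

\begin{proof}
We may assume that $T=4L+2\eps$ with $0<\eps<L$. The intervals $I:=(\eps,2L)$ and $I':=(3L+\eps,T)$ are longer than $L$.

\claim{1} There are $0<c<C$ with the following property. For every $\eta>0$, there is a smooth $x$ supported in $[0,3L+\eps]$ with $0\le x\le C$, $x\ge c$ on $I$, and $\|Q(x)\|_\infty\le\eta$.

\smallskip
Let $(\alpha,\beta):[0,\eps]\to[0,1]^2$ be smooth with $\max(\alpha,\beta)=1$, equal to $(0,1)$ near $0$ and to $(1,0)$ near $\eps$. Define a smooth function $\chi$, supported in $[0,3L+\eps]$, by
\[
(\chi_0,\chi_1,\chi_2,\chi_3)=
\begin{cases}(\alpha,1,\beta,\alpha\beta)&\text{on }[0,\eps],\\ (1,1,0,0)&\text{on }[\eps,L].\end{cases}
\]
Then $A\chi=A(\chi^2)=0$. So $x:=\omega\chi$ satisfies $Q(x)=-n*(x,x^2)$ for every smooth $L$-periodic $\omega$. For a constant tension, take $\omega=1$.

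For the affine tension, let $P:=\K\varphi$, where $\varphi\in C_c^\infty(0,\eps)$ is nonnegative and nonzero. Then $P\ge0$ is supported in $[0,L+\eps]$. The periodic function $\bar P:=\sum_jP_j$ is positive, because $k>0$. Take $\Lambda>\max\bar P$, $c:=\frac12\min\bar P$ and $C:=2\Lambda$. We have
\[
\bar P^2\le\Lambda\bar P\le(c+C)\bar P-cC,
\]
so $(\bar P,\Lambda\bar P)$ takes its values in the convex hull of $\{(u,u^2);\ c\le u\le C\}$. By the usual chattering construction, it is a weak-$*$ limit in $L^\infty$ of pairs $(\omega,\omega^2)$, with $\omega$ smooth, periodic and valued in $[c,C]$.

Likewise, let $(\alpha,\beta)$ switch rapidly between $(1,0)$ and $(0,1)$, passing through $(1,1)$ and spending the local fraction of time $P/\bar P$ at $(1,0)$. Then $\chi$ and $\chi^2$ both tend weak-$*$ to $(P+P_{-1})/\bar P$. Choosing first $\chi$ and then $\omega$, we see that
\[
\bar X:=(P+P_{-1})\,(1,\Lambda)
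\]
is a weak-$*$ limit of pairs $(x,x^2)$ with $x=\omega\chi$. Along such a sequence, $Q(x)\to-n*\bar X$ locally uniformly. Finally $n*\bar X=A\bar X-\Pi\bar X=0$, since $A(P+P_{-1})=0$ and $P=\K\varphi$.

\claim{2} If $\eta$ is small, there is a loop $\bar x$ with $\|\bar x-x\|_\infty\le C\eta$.

\smallskip
From now on, constants $C$ are independent of $\eta$ and $x$, while $C_x$ may depend on $x$. For $\xi\in H^2_0(I')$ with $\|\xi\|_\infty$ small, set
\[
\tilde x:=\big(x^2-R_I\Pi(x^2+\xi^2)\big)^{1/2},\qquad \mathcal T\xi:=-R_{I'}\Pi\tilde x .
\]
Then $\tilde x-x\in H^2_0(I)$. Lemma \ref{lem:Pi} and the inequality $\|u'\|_{L^4}^2\le C\|u\|_\infty\|u\|_{H^2}$ give
\[
\|\mathcal T\xi\|_\infty\le C(\eta+\|\xi\|_\infty^2),\qquad
\|\mathcal T\xi\|_{H^2}\le C_x+C\|\xi\|_\infty\|\xi\|_{H^2}.
\]
For $\eta$ small, $\mathcal T$ preserves the convex set $\{\|\xi\|_\infty\le2C\eta,\ \|\xi\|_{H^2}\le2C_x\}$. In the sup norm, this set is compact and $\mathcal T$ is continuous. Schauder's theorem gives a fixed point $\xi$. Since $\tilde x\xi=0$, the function $\bar x:=\tilde x+\xi$ is a loop.

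\claim{3} If $\eta$ is small, $\bar x$ is regular.

\smallskip
Given $e=(e_\parallel,e_\perp)\in\N^2$, we look for $\xi\in H^2_0(I')$ and $\phi\in H^2_0(I)$ with
\[
\phi=\frac{R_I(e_\perp-2\Pi(\bar x\xi))}{2\bar x},\qquad \xi=R_{I'}(e_\parallel-\Pi\phi).
\]
These equations imply $Q'(\bar x)(\xi+\phi)=e$. Eliminating $\phi$, we have to invert $\mathrm{Id}-\mathcal B$, where $\mathcal B\xi:=R_{I'}\Pi\big(\bar x^{-1}R_I\Pi(\bar x\xi)\big)$. As $|\bar x|\le C\eta$ on $I'$ and $\bar x\ge c/2$ on $I$,
\[
\|\mathcal B\xi\|_\infty\le C\eta\|\xi\|_\infty,\qquad
\|\mathcal B\xi\|_{H^2}\le C\eta\|\xi\|_{H^2}+C_x\|\xi\|_\infty .
\]
Hence the Neumann series of $\mathcal B$ converges in $H^2_0(I')$ when $C\eta<1$.
\end{proof}

\subsection{Load at least as heavy as the cable}
Here the tension is affine, $m\ge\rho$, and $T=2L+2\eps$ with $0<\eps\le L/4$. We look for a loop that is odd about $T/2$. Set
\[
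K:=[\eps,2\eps],\qquad J:=[2\eps,L],\qquad X:=(x,x^2),\qquad (p,\tilde p):=q*X .
\]
Such an odd function is determined by $x_0,x_1,x_2$ on $K$ and $x_0,x_1$ on $J$. By Lemma \ref{lem:Pi}(iii), the equation $(\Pi X)'=0$ on $(0,L)$ reads
\begin{equation}\label{loop}
(X_0-X_1+X_2)'=\kappa(X_0+X_1-3X_2)-(p,\tilde p).
\end{equation}

On $J$ we have $x_2=0$. With $w:=x_1-x_0$ and $\Sigma:=x_1+x_0$, equation \eqref{loop} becomes
\begin{equation}\label{two}
w'=p-\kappa\Sigma,\qquad (w\Sigma)'=\tilde p-\tfrac\kappa2(\Sigma^2+w^2),
\end{equation}
where
\begin{equation}\label{pJ}
(p,\tilde p)(t)=\int_0^tq(t-\sigma)X(\sigma)\dd\sigma+\int_{t+L}^Tq(\sigma-t-L)X(\sigma)\dd\sigma .
\end{equation}
Only the values of $q$ on $(0,L)$ occur in \eqref{pJ}.

On $K$ we use unknowns $f$, $z$ and $P>0$, and we put $D:=\sqrt{z^2+4P}$ and
\begin{equation}\label{param}
x_0=f+\tfrac12(z-D),\qquad x_1=f+z,\qquad x_2=f+\tfrac12(z+D).
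\end{equation}
Then $X_0-X_1+X_2=(f,f^2+2P)$, and \eqref{loop} becomes
\begin{equation}\label{three}
f'=-\kappa(f+2D)-p,\qquad P'=-\kappa zD-\kappa P+\tfrac\kappa2f^2+pf-\tfrac12\tilde p .
\end{equation}
The function $z$ is at our disposal. There is no such freedom in \eqref{two}, where we have to keep $w$ away from $0$.

\begin{lemma}\label{lem:bvp}
Let $\|p\|_{C^1(J)}\le C_0$. Assume that $\gamma:=\tilde p-p^2/(2\kappa)$ is continuous, with values in $[1/C_0,C_0]$. For small $\delta>0$, system \eqref{two} has a unique $C^1$ solution with $w>0$ and $w(2\eps)=w(L)=\delta$. It satisfies
\[
\delta\le w\le C,\qquad |w'|\le C\delta^{-1/2},\qquad w'(2\eps)\ge C^{-1}\delta^{-1/2},\qquad|\Sigma'|\le C\delta^{-2}.
\]
The constant $C$ and the bound on $\delta$ depend only on $C_0$, $\kappa$ and $L$.
\end{lemma}

\begin{proof}
Eliminating $\Sigma=(p-w')/\kappa$, we find
\begin{equation}\label{weq}
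w''=p'+\frac{\kappa^2}2w-\frac{w'^2+2\kappa\gamma}{2w}.
\end{equation}
The right-hand side is strictly increasing in $w>0$. So the difference of two solutions has no positive interior maximum, which proves uniqueness. For $W:=w^{3/2}$, the equation is
\[
W''=\Phi(t,W):=\tfrac32p'W^{1/3}+\tfrac34\kappa^2W-\tfrac32\kappa\gamma W^{-1/3}.
\]
A large constant $\overline W$ satisfies $\overline W''\le\Phi(t,\overline W)$. Since $\Phi\to-\infty$ as $W\to0$, the function $\underline W:=\delta^{3/2}+c(t-2\eps)(L-t)$ satisfies $\underline W''\ge\Phi(t,\underline W)$ for a small fixed $c>0$ and all small $\delta$. Between such ordered lower and upper solutions, the Dirichlet problem has a solution $W$ (see \cite{DH}).

The bounds $\underline W\le W\le\overline W$ give $\int_J|W''|\le C$. As $W'$ vanishes somewhere, $|W'|\le C$. Also $W'(2\eps)\ge c(L-2\eps)$. The estimates on $w$ follow, and \eqref{weq} gives the one on $\Sigma'$.
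\end{proof}

\begin{proposition}\label{prop:4}
For the affine tension with $m\ge\rho$, there is a regular loop of any duration $T>2L$.
\end{proposition}

\begin{proof}
It suffices to treat small $\eps$. Constants below do not depend on $\eps$. Fix a nonnegative $\varphi\in C^2_c(1,2)$ with $\int\varphi^2=1$, which is not $H^3$ on any subinterval of $(\frac43,\frac53)$. This roughness is used only in Claim 4. With $\theta$ from Lemma \ref{lem:q}, set
\[
Z(t):=\eps^{-1/2}\varphi(t/\eps),\quad \bar\delta:=2\kappa\int_KZ\asymp\eps^{1/2},\quad M:=\frac{3\theta}{1-\theta},\quad M':=1+2\kappa\sqrt{2LM}.
\]
Consider the functions $x$ on $[0,T]$, odd about $T/2$, for which $x_0,x_1,x_2\in C^0(K)$ and $x_0,x_1\in C^0(J)$. Jumps are allowed between the pieces, and we use the sup norm. Let $\mathcal C$ be the nonempty closed convex set of pairs $(x,\delta)$ with $\bar\delta/2\le\delta\le2\bar\delta$ and
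\begin{align}
&|x_0|,\ |x_1-Z|,\ |x_2-Z|\le\eps^{-1/3}\ \text{ on }K,\label{C1}\\
&\int_J(x_0^2+x_1^2)\le M,\qquad |x_1-x_0|\le M'\ \text{ on }J.\label{C2}
\end{align}

To $(x,\delta)\in\mathcal C$ we associate $(\hat x,\hat\delta)$ as follows. Compute $p$ and $\tilde p$ from $x$. On $J$, solve \eqref{two} by Lemma \ref{lem:bvp}, and put $\hat x_0:=(\Sigma-w)/2$, $\hat x_1:=(\Sigma+w)/2$ and $S:=-\hat x_1(2\eps)$. Let $\ell$ be the polynomial of degree at most $2$ that vanishes at $\eps$ and has the same value and derivative as $\hat x_1+w$ at $2\eps$. On $K$, solve \eqref{three} backward with
\begin{equation}\label{final}
z:=Z+\ell,\qquad f(2\eps)=-\delta,\qquad P(2\eps)=\delta S.
\end{equation}
Define $\hat x_0,\hat x_1,\hat x_2$ on $K$ by \eqref{param}, and set $\hat\delta:=\delta+f(\eps)$.

\claim{1} For small $\eps$, this map sends $\mathcal C$ into itself and has a fixed point.

\smallskip
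\emph{Estimates on $J$.} By \eqref{C1}, $\int_Kx_0^2=o(1)$, while $\int_Kx_1^2$ and $\int_Kx_2^2$ equal $1+o(1)$. Hence $\|x\|_{L^2}\le C$, and $p,\tilde p$ are continuous and bounded by $C$ on $[0,L]$. Differentiating \eqref{pJ} gives $p'=q(0^+)(x_0-x_1)+O(\|x\|_{L^1})$, so $\|p\|_{C^1(J)}\le C$.

By Lemma \ref{lem:q}, \eqref{pJ} is the integral of $X$ against a positive measure of mass at most $2\theta\kappa$. The Cauchy--Schwarz inequality yields $p^2\le2\theta\kappa\tilde p$, and therefore
\[
\gamma\ge(1-\theta)\tilde p\ge(1-\theta)\Big(\inf_{(0,L)}q\Big)\int_Kx_2^2\ge 1/C .
\]
Thus Lemma \ref{lem:bvp} applies. It shows that $\Sigma(2\eps)<0$ and $S\asymp\eps^{-1/4}$. About the midpoint of $J$, $p$ is odd and $\tilde p$ is even. By uniqueness $w$ is even and $\Sigma$ is odd, so $\hat x$ has the required symmetry.

By \eqref{pJ} and Fubini's theorem,
\[
\int_J\tilde p\le\theta\kappa\Big(\int_0^Lx^2+\int_{L+2\eps}^Tx^2\Big)\le\theta\kappa\Big(M+2\int_K(x_0^2+x_2^2)\Big)\le\theta\kappa(M+3)=\kappa M .
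\]
Integrating the second equation of \eqref{two} then gives
\[
\kappa\int_J(\hat x_0^2+\hat x_1^2)=\int_J\tilde p+2\delta\Sigma(2\eps)\le\kappa M .
\]
The first equation gives $w\le\delta+\int_J(|p|+\kappa|\Sigma|)\le M'$. So $\hat x$ satisfies \eqref{C2}.

\emph{Estimates on $K$.} We have $\ell(2\eps)=\delta-S$ and $|\ell'(2\eps)|\le C\eps^{-1}$. Hence $|\ell|\le C\eps^{-1/4}$ on $K$, and $\int_Kz^2\le C$. Consider the largest interval in $K$ ending at $2\eps$ on which $P>0$ and $|f|<1$. There $-P'\le2\kappa z^2+2\kappa P+C$, so $P\le C$ by Gronwall's lemma. It follows that $D=Z+O(\eps^{-1/4})$. Where $z<0$ we have $|z|\le|\ell|$, so $-P'\ge-C\eps^{-1/2}$ throughout. Consequently
\[
P(t)\ge\delta S-C\eps^{1/2}\ge C^{-1}\eps^{1/4},\qquad
f(t)=-\delta+2\kappa\int_t^{2\eps}Z+O(\eps^{3/4}).
\]
The solution therefore exists on all of $K$, and $\hat\delta=\bar\delta+O(\eps^{3/4})$. Moreover $\hat x_0$, $\hat x_1-Z$ and $\hat x_2-Z$ are $O(\eps^{-1/4})$. Thus $(\hat x,\hat\delta)\in\mathcal C$.

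For fixed $\eps$, the image of $\mathcal C$ is bounded in $C^1$ on each piece, hence relatively compact. The functions $p\in C^1(J)\cap C^0(K)$ and $\tilde p\in C^0(K\cup J)$ depend continuously on $x$. By compactness and uniqueness for \eqref{two} and \eqref{three}, the map is continuous. Schauder's theorem gives a fixed point $(x,\delta)$.

\claim{2} The function $x$ is a loop. For every $t$, it is not constant on $(t+L\Z)\cap(0,T)$.

\smallskip
At $2\eps$, \eqref{param} and \eqref{final} give $(x_0,x_1,x_2)=(-S-\delta,-S,0)$, which matches the values on $J$. At $\eps$ we have $f=z=0$, so $x_1=0$ and $x_0=-x_2$, which matches the odd extension. Hence $x$ is continuous on $\R$. Then $p$ and $\tilde p$ are $C^1$, and $x$ is $C^2$ on each closed piece.

The function $e:=AX-n*X$ is continuous and solves $\K e=0$. By \eqref{loop}, it is constant on $[\eps,L]$. Its two components are even and odd, respectively, about the midpoint of $J$, so it is constant on $[\eps,L+\eps]$. As $\K e(L+\eps)=0$ and $k>0$, this constant is $0$. Hence $e=0$ on $\R$.

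In particular, $AX=n*X$ is $C^1$. For $t\in\{\eps,2\eps\}$, the jumps $\iota_j$ of $\dot x$ at $t+jL$ therefore satisfy
\[
\iota_0-\iota_1+\iota_2=0,\qquad x_0\iota_0-x_1\iota_1+x_2\iota_2=0 .
\]
At $t=\eps$ we have $\iota_1=0$ by oddness. At $t=2\eps$ we also have $\iota_1=0$. Indeed, $x_1-Ax$ equals $z$ on $K$ and $x_1+w$ on $J$, and these match to first order. Since $x_2-x_0=D>0$, we get $\iota_0=\iota_2=0$. The other junctions are mirror images of these, so $x\in H^2_0(0,T)$. The last assertion follows from $w>0$ on $J$, $D>0$ on $K$, and symmetry.

\medskip
Let $\tv:=(1,2x)$ and $\nv:=(-2x,1)$, and define
\[
\mathcal M:H^2_0(0,T-L)^2\to H^2_0(0,T),\qquad \mathcal Mh:=\nv\cdot\K h .
\]
If $\mathcal M$ is onto, every $G\in H^2_0(0,T)^2$ has the form $\K h+\xi\tv$ with $\xi\in H_0^2(0,T)$. Then $\Pi G=Q'(x)\xi$, and $x$ is regular by Lemma \ref{lem:Pi}(ii). The next two claims therefore complete the proof.

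\claim{3} The range of $\mathcal M$ is closed.

\smallskip
The operator $\mathcal M$ differs from $h\mapsto\nv\cdot(h+h_{-1})$ by a compact operator. A compact perturbation of a surjective operator has closed range, so it suffices to show that the latter map is onto. By Claim 2 and compactness, there is a nonnegative $\chi\in C_c^\infty(0,T)$ for which the periodic matrix $B:=\sum_j(\chi\tv\tv^\intercal)_j$ is positive definite everywhere. Given $\phi\in H^2_0(0,T)$, let
\[
G:=(0,\phi)-\chi\,\tv\tv^\intercal B^{-1}A(0,\phi).
\]
Then $\nv\cdot G=\phi$ and $AG=0$. So $h:=\sum_{j\ge0}(-1)^jG_{-j}$ belongs to $H^2_0(0,T-L)^2$, and $h+h_{-1}=G$.

\claim{4} If $\lambda\in H^{-2}(0,T)$ annihilates the range of $\mathcal M$, then $\lambda=0$.

\smallskip
The distribution $\psi:=\lambda\nv$ satisfies, on $(0,T-L)$,
\begin{equation}\label{adj}
\psi(t)+\psi(t+L)=\alpha(t):=-\int_0^Lk(\sigma)\psi(t+\sigma)\dd\sigma .
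\end{equation}
Suppose that $\lambda\in H^i_{\rm loc}(0,T)$ for an integer $-2\le i\le1$. Then $\alpha\in H^{i+1}_{\rm loc}$. Given $t\in(0,T)$, choose $j$ with $t+jL\in(0,T)$ and $x_j(t)\ne x(t)$. By \eqref{adj}, $\psi-(-1)^j\psi_j$ is $H^{i+1}$ near $t$. Its scalar product with $\tv_j$ is $2(x_j-x)\lambda$, so $\lambda$ is $H^{i+1}$ near $t$. By induction, $\lambda\in H^2_{\rm loc}$ and $\alpha\in H^3_{\rm loc}$.

We now work on $K':=(t',t'')=(\frac43\eps,\frac53\eps)$. Put $\beta:=\alpha(\cdot+L)$, $v:=(z+D)/2>0$ and $u:=(z-D)/2=-P/v$. By \eqref{adj} and \eqref{param},
\[
\alpha\cdot\tv_0=-2\lambda_1v,\qquad\beta\cdot\tv_2=-2\lambda_1u .
\]
Hence $u\,\alpha\cdot\tv_0=v\,\beta\cdot\tv_2$. Equivalently, $\mathcal P(t,v(t))=0$, where
\[
\mathcal P(t,V):=2\beta_\perp V^4+(\beta_\parallel+2f\beta_\perp)V^3+P(\alpha_\parallel+2f\alpha_\perp)V-2P^2\alpha_\perp .
\]
The coefficients of $\mathcal P$ are in $H^3(K')$, because $(f,f^2+2P)=n*X$.

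Suppose that $\mathcal P(t,\cdot)$ is a nonzero polynomial for some $t\in K'$. Let $j\ge1$ be the least index for which $\partial_V^j\mathcal P(t,v(t))$ does not vanish identically on $K'$. On some subinterval, $v$ is then a simple root of $\partial_V^{j-1}\mathcal P$. By the implicit function theorem, $v$ is locally a smooth function of the coefficients. So $z=v-P/v$ is $H^3$ on a subinterval of $K'$, contrary to the choice of $\varphi$.

All coefficients of $\mathcal P$ therefore vanish, and $\alpha=0$ on $K'$. Since $x_1-x_0=v>0$, the vectors $\nv_0$ and $\nv_1$ are independent there. By \eqref{adj}, $\psi=0$ on $K'\cup(K'+L)$. The equation $\alpha=0$ on $K'$ is now the hypothesis of Lemma \ref{lem:uc}. Hence $\psi=0$ on $(t',t''+L)$, an interval longer than $L$. Solving \eqref{adj} forward and backward gives $\psi=0$ on $(0,T)$, and so $\lambda=0$.
\end{proof}

\section{Finite-time stability of the complete system}\label{sec:main}

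\begin{theorem}\label{thm1}
Assume either that $T>8\tau$, or that $T>4\tau$ and the tension is affine with $m\ge\rho$. Then some sampled-data feedback of period $T$ makes \eqref{A1}-\eqref{A4} globally finite-time stable in $\mathcal H$. If $\|Y(0)\|$ is small enough, then $Y(t)=0$ for $t\ge T$ and
\begin{equation}\label{cost}
\sup_{t\ge0}\|Y(t)\|+\|U\|_{L^2(0,T)}\le C\|Y(0)\|^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}
By Propositions \ref{prop:8} and \ref{prop:4} and a translation in time, there are $t_*\in(0,T)$ and $\bar x\in H^2_0(t_*,T)$ such that $Q(\bar x)=0$ and $Q'(\bar x)$ maps $H^2_0(t_*,T)$ onto $\N^2$. The map
\[
\Gamma^\mu(x):=\big(\mu^{-1}\Gamma_\parallel(\mu x),\ 2R\mu^{-2}\Gamma_\perp(\mu x)\big)
\]
extends smoothly to $\mu=0$, where it equals $(x,x^2)$. So $(\mu,x)\mapsto\Pi\Gamma^\mu(x)$ is $C^1$ from $\R\times H^2_0(t_*,T)$ to $\N^2$. Apply the implicit function theorem at $(0,\bar x)$, on a complement of $\ker Q'(\bar x)$. It gives $\eta>0$ and a bounded continuous map $\Theta$ with
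\[
\Pi\Gamma^\mu(\Theta(\mu,e_\parallel,e_\perp))=(e_\parallel,e_\perp)\qquad\text{for }|\mu|,\ \|e_\parallel\|,\ \|e_\perp\|\le\eta .
\]
For a small $\delta>0$ and $0<\|e\|\le\delta$, set
\[
\mu:=(2R\|e\|/\eta)^{1/2},\qquad \Xi(e):=\mu\,\Theta(\mu,\ \mu^{-1}e_\parallel,\ 2R\mu^{-2}e_\perp),
\]
and let $\Xi(0):=0$. Then $\Xi$ is continuous, $\Pi\Gamma(\Xi(e))=e$, and $\|\Xi(e)\|_{H^2}\le C\|e\|^{1/2}$.

Let $Y=(y^0,y^1,x^0,x^1)\in\mathcal H$. On $[0,t_*]$, let $x$ be the cubic polynomial that takes $(x,\dot x)$ from $(x^0,x^1)$ to $(0,0)$. At time $t_*$, the cable is in the state of a free motion $e\in\N^2$. The map $Y\mapsto e$ is continuous and bounded on bounded sets, and $\|e\|\le C\|Y\|$ for $\|Y\|\le1$. On $[t_*,T]$, let
\[
x:=\Xi\big(-\min(1,\delta/\|e\|)\,e\big),
\]
and define $\mathcal U(Y):=\ddot x$. This map is continuous.

By Lemma \ref{lem:Pi}(i), at time $T$ the platform is at rest at $0$, and the cable is in the state of a free motion of norm $\max(0,\|e\|-\delta)$. In each later period, the platform does not move during the first phase, and this norm is conserved. So the system is at rest after $\max(1,\lceil\|e\|/\delta\rceil)$ periods. For small $Y$ one period suffices. Estimate \eqref{cost}, and with it Lyapunov stability, follows from the bound on $\Xi$ and from \eqref{K}.
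\end{proof}

\begin{theorem}\label{thm2}
For system \eqref{A1}-\eqref{A4}, and for every $0<R<\infty$, the following hold.
\begin{enumerate}
\item[(i)] For the affine tension and all $m,\rho>0$, we have $4\tau\le T^*\le8\tau$.
\item[(ii)] For the affine tension with $m\ge\rho$, the system is locally stoppable in time $T$ if and only if $T>4\tau$.
\item[(iii)] For a constant tension, it is locally stoppable in time $T$ if and only if $T>8\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $L=2\tau$, the lower bounds are given by Proposition \ref{prop:low} and the upper bounds by Theorem \ref{thm1}.
\end{proof}

\begin{remark}
The exponent $1/2$ in \eqref{cost} cannot be increased. Stopping the free motion $(0,e_\perp)$ at time $T$ requires $e_\perp=-\Pi\Gamma_\perp(x)$. Hence $\|e_\perp\|\le C\|U\|_{L^2(0,T)}^2$ for small $U$.
\end{remark}

\begin{remark}
Proposition \ref{prop:low} uses the norm of $\mathcal H$, but a gap between the two tensions remains for smooth data. Let the tension be constant and $4\tau\le T<6\tau$. Stopping $(0,e_\perp)$ requires $\Gamma(x_1)-\Gamma(x_0)=(0,e_\perp)$ on $(T-2L,L)$. For small $x$, the first component forces $x_0=x_1$, so $e_\perp$ must vanish on this interval.
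\end{remark}

\begin{remark}
The parameters simulated in \cite{WAR}, namely $m=\rho=2$ and $g=9.81$, fall under (ii). For them $T^*=8(\sqrt2-1)/\sqrt g\approx1.06$ seconds.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}
On a curved rail, one motor stops the spatial swing of the cable in finite time. When the load is at least as heavy as the cable, the threshold for small states is two round trips of a wave. The constant-tension model requires four.

The exact value of $T^*$ for $m<\rho$ is left open; the assumption $m\ge\rho$ enters only through Lemma \ref{lem:q}. Our feedback is sampled, uses the whole state, and comes from fixed-point arguments. An explicit time-invariant law would be of interest, as would the corresponding thresholds when the acceleration of the load is kept in the model.

\end{document}
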